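\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short existence proof for Shallow Lake type models\\ with monotone dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartaloni proved that the shallow lake problem with monotone dynamics has an
optimum among all positive, locally integrable controls, and that this optimum
is locally bounded. We give a short, self-contained proof of his theorem. We
assume only that the drift is Lipschitz and nonincreasing on $[0,+\infty)$,
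vanishes at $0$ and tends to $-\infty$. The proof uses one inequality twice:
i) to show that a state-dependent truncation, performed on the whole half-line
at once, never lowers the payoff; ii) to show that a weak limit of a truncated
maximizing sequence is optimal. No diagonal procedure is needed, nor any
convergence of the states. The proof also shows that every optimal control lies
between two explicit positive constants, independent of time.
\end{abstract}

\noindent\textbf{Key words.} Optimal control, infinite horizon, unbounded
controls, logarithmic utility, feedback truncation.

\section{Introduction}

The subject of this note is the existence of a maximizer of
\[
\B(u)=\int_0^{+\infty}e^{-\rho t}\bigl(\log u(t)-cx^2(t)\bigr)\dd t,
\qquad \dot x=F(x)+u,\quad x(0)=x_0\ge0,
\]
among all positive, locally integrable controls $u$. The problem goes back to
M\"aler, Xepapadeas and de Zeeuw \cite{MXZ}. Bartaloni \cite{B16} proved that a
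locally bounded optimum exists for a class of nonincreasing, convex-concave
drifts $F$; see also \cite{B20,B21}. The obstacle is a lack of compactness: the
horizon is infinite, and controls may concentrate or approach the singularity
of the logarithm.

The proof in \cite{B16} develops a method from \cite{AB}. After integral
estimates on maximizing sequences, two localization lemmas bound the controls
from above and from below on $[0,T]$, with constants that degenerate as
$T\to+\infty$. Two diagonal procedures, the convergence of the states and
estimates of the tails then produce the optimum. Koutsimpela and Loulakis
\cite{KL24} found a different proof for drifts $-\beta x+r(x)$, with $r$ a
bounded sigmoid function, which needs no monotonicity of the drift. They build a
candidate value function from the phase portrait of the Pontryagin system, and
identify it through a comparison principle for constrained viscosity solutions.
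For similar drifts they had shown that truncating the controls at a constant
level $N$ costs at most $O(N^{-2})$ \cite[Lemma~2.2]{KL23}. General conditions
for existence and local boundedness, based on finite horizon approximations and
the maximum principle, are given by Aseev \cite{As}.

\medskip
We assume that $F$ is Lipschitz and nonincreasing, with $F(0)=0$ and
$F(+\infty)=-\infty$. This includes all the drifts of \cite{B16}. Our tool is
the inequality
\begin{equation}\label{eq:intro}
\B(u)-\B(v)\le\int_0^{+\infty}e^{-\rho t}\Bigl(\frac1v-p\Bigr)(u-v)\dd t,
\end{equation}
valid when $\B(u)$ is finite and $v$ lies between positive constants. The
adjoint function $p$ depends on both controls, but it can be bounded from above
and from below \emph{in terms of the state $y$ of $v$ alone}. Thus no uniform
estimate on $u$ is required.

The right-hand side of \eqref{eq:intro} is nonpositive if $v$ lies between $u$
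and $1/p$. We obtain such a $v$ by cutting $u$ from below at a constant, and
from above at a level that decays like $1/y$. This decay keeps $y$ bounded,
which is exactly what the lower cut requires. The problem is thereby reduced to
controls with values in a fixed interval $[\eta,N]\subset(0,+\infty)$. Next we
use \eqref{eq:intro} with $v$ a weak limit of a maximizing sequence of such
controls, and find that the right-hand side tends to zero. So the whole proof is
\[
\text{one inequality}\ \longrightarrow\ \text{one truncation}\
\longrightarrow\ \text{one weak limit}.
\]
Beyond elementary integration theory, it uses only the solvability of Lipschitz
differential equations and weak compactness in a Hilbert space. The conclusion
is stronger than that of \cite{B16}, since the bounds do not depend on time and
hold for every optimum.

Several ingredients are borrowed. Improving a control by truncation, and
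linearizing the state equation by a difference quotient, are both taken from
\cite{B16}. The computation behind \eqref{eq:intro} is that of Mangasarian's
sufficiency theorem \cite{Ma}, with the difference quotient in place of $F'$.
Adjoints of this kind are known as averaged adjoints \cite{St}. The use of an
increment formula to improve a control by feedback is also classical; see
\cite{Kr} and, for a recent treatment, \cite{PS}. What we add is the particular
truncation of Lemma~\ref{lem:loc}, and the use of a single inequality for both
compactness and semicontinuity.

\medskip
In the model, $x$ is the amount of phosphorus in a lake and $u$ is the load
coming from agriculture. The term $\log u$ measures the benefit to farming, and
$cx^2$ the damage caused by pollution. The standard drift is
\begin{equation}\label{eq:standard}
F(x)=-\beta x+\frac{x^2}{1+x^2},\qquad\beta>0,
\end{equation}
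which is nonincreasing exactly when $\beta\ge3\sqrt3/8$. A final remark shows
that the same proof covers the larger range $\beta+\rho>3\sqrt3/8$.

\section{Well-posedness of the objective functional}

Throughout, $\rho,c>0$ and $x_0\ge0$ are fixed, and
$F:[0,+\infty)\to\mathbb R$ satisfies, for some $b>0$,
\begin{equation}\label{eq:F}
F(0)=0,\qquad \lim_{\xi\to+\infty}F(\xi)=-\infty,\qquad
-b\le\frac{F(\xi)-F(\zeta)}{\xi-\zeta}\le0\quad(\xi\ne\zeta).
\end{equation}
In \cite{B16} the first two conditions are assumed, and $F'$ is continuous,
nonpositive and has a finite limit at $+\infty$, which gives the third. We set
$F=0$ on $(-\infty,0)$; the choice of extension is immaterial, as the states
never enter that region.

\begin{definition}
The set of \emph{admissible controls} is
\[
\Lambda=\{u\in L^1_{loc}([0,+\infty)) : u>0\text{ a.e.}\}.
\]
The \emph{state} of $u\in\Lambda$ is the unique locally absolutely continuous
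solution of $\dot x=F(x)+u$, $x(0)=x_0$, on $[0,+\infty)$. With
$\mathrm d\mu=e^{-\rho t}\dd t$ on $[0,+\infty)$, we put
\[
\B(u)=\int(\log u-cx^2)\dd\mu,\qquad V=\sup_{u\in\Lambda}\B(u).
\]
A control $u\in\Lambda$ is \emph{optimal} if $\B(u)=V$.
\end{definition}

\begin{remark}\label{rem:barrier}
States are nonnegative, since $\dot x>0$ a.e.\ on $\{x<0\}$. Likewise, if
$R\ge x_0$ and $F(R)+u\le0$ a.e.\ on $\{x>R\}$, then $\dot x\le0$ a.e.\ on that
set, so $x\le R$ everywhere. As $F\to-\infty$, a bounded control has a bounded
state. In particular, $\B(u)$ is finite if $u$ lies between two positive
constants.
\end{remark}

\begin{proposition}\label{prop:defined}
For every $u\in\Lambda$, the integral $\B(u)$ is well defined in
$[-\infty,+\infty)$. If it is finite, then $u$ and its state $x$ belong to
$L^1(\mu)$.
\end{proposition}

\begin{proof}
Since $u\le\dot x+bx$, for every $T>0$ we have
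\[
\int_0^Tue^{-x}\dd t\le1+bT,\qquad \int_0^Tu\dd t\le x(T)+b\int_0^Tx\dd t.
\]
Integrating in $T$ against $\rho\dd\mu$ gives, by Tonelli's theorem,
\[
\int ue^{-x}\dd\mu\le1+\frac b\rho,\qquad \int u\dd\mu\le(\rho+b)\int x\dd\mu.
\]
Both claims now follow from
\[
\log u-cx^2=\log(ue^{-x})+(2x-cx^2)-x\le ue^{-x}+\frac1c-x.\qedhere
\]
\end{proof}

\section{Comparison and global localization lemmas}

Let $u,v\in\Lambda$ have states $x,y$, with $y$ bounded. Put
$h=(F(x)-F(y))/(x-y)$ where $x\ne y$, and $h=0$ elsewhere. Then $h$ is
measurable and $-b\le h\le0$. The \emph{adjoint of the pair} $(u,v)$ is
\begin{equation}\label{eq:p}
p(t)=2c\int_t^{+\infty}\exp\Bigl(\int_t^s\bigl(h(\tau)-\rho\bigr)\dd\tau\Bigr)\,y(s)\dd s.
\end{equation}
It is locally absolutely continuous and satisfies
\begin{equation}\label{eq:adj}
0\le p\le\frac{2c}{\rho}\sup y,\qquad
\frac{\mathrm d}{\mathrm dt}\bigl(e^{-\rho t}p\bigr)=-e^{-\rho t}(hp+2cy)\quad\text{a.e.}
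\end{equation}

\begin{lemma}\label{lem:ineq}
Let $u,v\in\Lambda$, with $\B(u)$ finite and $v$ between two positive constants,
and let $p$ be the adjoint of $(u,v)$. Then
\[
\B(u)-\B(v)\le\int\Bigl(\frac1v-p\Bigr)(u-v)\dd\mu,
\]
and the inequality is strict unless $u=v$ a.e.
\end{lemma}

\begin{proof}
The difference $z=x-y$ solves $\dot z=hz+u-v$, $z(0)=0$. By \eqref{eq:adj},
\[
\frac{\mathrm d}{\mathrm dt}\bigl(e^{-\rho t}pz\bigr)=e^{-\rho t}\bigl(p(u-v)-2cyz\bigr).
\]
The functions $p,v,y$ are bounded, and $u,x\in L^1(\mu)$ by
Proposition~\ref{prop:defined}. So $e^{-\rho t}pz$ and its derivative are
integrable on $[0,+\infty)$, and $e^{-\rho t}pz$ vanishes at $+\infty$ as well
as at $0$. Therefore
\[
\int2cyz\dd\mu=\int p(u-v)\dd\mu.
\]
It remains to add and integrate the tangent line inequalities
\[
\log u-\log v\le\frac{u-v}{v},\qquad -cx^2+cy^2\le-2cyz,
\]
the first of which is strict where $u\ne v$.
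\end{proof}

Set $k=\rho+2b$. Since $F\to-\infty$, we can fix $R>x_0$, and then $\eta$ and
$N$, so that
\begin{equation}\label{eq:const}
F(R)+\frac{k}{2cR}\le0,\qquad \eta=\frac{\rho}{2cR},\qquad N=\frac{k^2}{2c\eta}.
\end{equation}
Let $\K=\{v\in\Lambda:\eta\le v\le N\text{ a.e.}\}$.

\begin{lemma}\label{lem:loc}
For every $u\in\Lambda\setminus\K$ there is $v\in\K$ with $\B(v)>\B(u)$.
\end{lemma}

\begin{proof}
The function
\[
g(\xi)=\frac{k^2}{2c\,(k\max\{\xi,0\}+\eta)}
\]
is Lipschitz on $\mathbb R$, with $0<g\le N$. Let $y$ solve
\[
\dot y=F(y)+\max\bigl\{\eta,\min\{u(t),g(y)\}\bigr\},\qquad y(0)=x_0.
\]
The right-hand side is measurable in $t$, Lipschitz in $y$ uniformly in $t$, and
bounded at $y=0$, so the solution exists on $[0,+\infty)$. It is the state of
the bounded control
\[
v=\max\bigl\{\eta,\min\{u,g(y)\}\bigr\}.
\]
Let $p$ be the adjoint of $(u,v)$. We claim that
\begin{equation}\label{eq:between}
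\frac1{g(y)}\le p\le\frac1\eta\qquad\text{on }[0,+\infty).
\end{equation}
Where $y>R$, both $\eta$ and $g(y)$ are at most $k/(2cR)$, and hence so is $v$.
Thus $y\le R$ by Remark~\ref{rem:barrier} and \eqref{eq:const}, and
\eqref{eq:adj} gives $p\le2cR/\rho=1/\eta$. On the other hand,
$\dot y\ge-by+\eta$ implies $y(t+s)\ge e^{-bs}(y(t)+\eta s)$ for $s\ge0$.
Inserting this and $h\ge-b$ in \eqref{eq:p}, we get
\[
p(t)\ge2c\int_0^{+\infty}e^{-ks}\bigl(y(t)+\eta s\bigr)\dd s
=2c\Bigl(\frac{y(t)}k+\frac\eta{k^2}\Bigr)=\frac1{g(y(t))}.
\]
This proves \eqref{eq:between}. In particular $\eta\le g(y)\le N$, so $v\in\K$
and $\B(v)$ is finite.

If $\B(u)=-\infty$ we are done. Otherwise, use \eqref{eq:between} again. Where
$u>v$ we have $v=g(y)$, so $1/v\le p$. Where $u<v$ we have $v=\eta$, so
$1/v\ge p$. Hence $(1/v-p)(u-v)\le0$ a.e. Since $u\notin\K$, the controls $u$
and $v$ differ on a set of positive measure, and Lemma~\ref{lem:ineq} gives
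$\B(u)<\B(v)$.
\end{proof}

\section{Weak limit and functional convergence}

\begin{theorem}\label{thm:main}
Let $F$ satisfy \eqref{eq:F}, and let $\rho,c>0$ and $x_0\ge0$. Then $V$ is
finite and there is an optimal control $u_*\in\Lambda$. Moreover, every optimal
control satisfies
\[
0<\eta\le u_*\le N\quad\text{a.e.\ in }[0,+\infty),
\]
with $\eta,N$ as in \eqref{eq:const}. In particular
$u_*\in L^\infty([0,+\infty))\subset L^\infty_{loc}([0,+\infty))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loc}, every optimal control belongs to $\K$, and there are
$u_n\in\K$ with $\B(u_n)\to V$. The set $\K$ is bounded, closed and convex in
the Hilbert space $L^2(\mu)$. So, along a subsequence,
$u_n\rightharpoonup u_*\in\K$ weakly in $L^2(\mu)$. Let $p_n$ be the adjoint of
$(u_n,u_*)$. By Lemma~\ref{lem:ineq},
\begin{equation}\label{eq:last}
\B(u_n)-\B(u_*)\le\int\frac{u_n-u_*}{u_*}\dd\mu-\int p_n(u_n-u_*)\dd\mu.
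\end{equation}
The first integral tends to $0$, because $1/u_*\in L^2(\mu)$.

For the second, put $G_n(t)=\int_0^t(u_n-u_*)\dd s$. Then $|G_n(t)|\le Nt$, and
$G_n(t)\to0$ for every $t$ by weak convergence. The state of $u_*$ is bounded,
so \eqref{eq:adj} gives a constant $C$, independent of $n$, with $0\le p_n\le C$
and $|(e^{-\rho t}p_n)'|\le Ce^{-\rho t}$. Integration by parts and dominated
convergence yield
\[
\Bigl|\int p_n(u_n-u_*)\dd\mu\Bigr|
=\Bigl|\int_0^{+\infty}(e^{-\rho t}p_n)'\,G_n\dd t\Bigr|
\le C\int|G_n|\dd\mu\longrightarrow0.
\]
Letting $n\to+\infty$ in \eqref{eq:last}, we obtain $V\le\B(u_*)$. Hence $u_*$
is optimal, and $V=\B(u_*)$ is finite.
\end{proof}

\begin{remark}
Suppose that the upper bound $0$ for the difference quotients in \eqref{eq:F} is
relaxed to some $\lambda\in[0,\rho)$. Monotonicity entered the proof in two
places only. In Remark~\ref{rem:barrier}, and hence in \eqref{eq:const}, replace
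$F(R)$ by $\sup_{\xi\ge R}F(\xi)$. In \eqref{eq:adj}, where now
$-b\le h\le\lambda$, the bound becomes $p\le2c\sup y/(\rho-\lambda)$, so take
$\eta=(\rho-\lambda)/(2cR)$ and again $N=k^2/(2c\eta)$. With these changes all
the proofs stand as written, and Theorem~\ref{thm:main} remains true. For the
drift \eqref{eq:standard}, this covers $\beta+\rho>3\sqrt3/8$. The remaining
parameters, which lie outside the theorem of \cite{B16}, are not reached by this
argument; for them see \cite{KL24}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} P.~Acquistapace and F.~Bartaloni, \emph{Optimal control with state
constraint and non-concave dynamics: a model arising in economic growth}, Appl.
Math. Optim. 76 (2017).

\bibitem{As} S.~M.~Aseev, \emph{Existence of an optimal control in
infinite-horizon problems with unbounded set of control constraints}, Trudy
Inst. Mat. Mekh. UrO RAN 22 (2016), no.~2, 18--27.

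\bibitem{B16} F.~Bartaloni, \emph{Existence of the optimum for Shallow Lake type
models}, arXiv:1606.06318 (2016).

\bibitem{B20} F.~Bartaloni, \emph{Existence of solutions to shallow lake type
optimal control problems}, J. Optim. Theory Appl. 185 (2020).

\bibitem{B21} F.~Bartaloni, \emph{Existence of the optimum in shallow lake type
models with hysteresis effect}, J. Optim. Theory Appl. 190 (2021).

\bibitem{KL23} A.~Koutsimpela and M.~Loulakis, \emph{On the optimally controlled
stochastic shallow lake}, arXiv:2309.02885 (2023).

\bibitem{KL24} A.~Koutsimpela and M.~Loulakis, \emph{Optimal control, viscosity
approximation and Arrhenius Law for the shallow lake problem}, arXiv:2401.07642
(2024).

\bibitem{Kr} V.~F.~Krotov, \emph{Global Methods in Optimal Control Theory},
Marcel Dekker, New York, 1996.

\bibitem{MXZ} K.-G.~M\"aler, A.~Xepapadeas and A.~de Zeeuw, \emph{The economics
of shallow lakes}, Environ. Resource Econ. 26 (2003), 603--624.

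\bibitem{Ma} O.~L.~Mangasarian, \emph{Sufficient conditions for the optimal
control of nonlinear systems}, SIAM J. Control 4 (1966), 139--152.

\bibitem{PS} N.~Pogodaev and M.~Staritsyn, \emph{Super-duality and necessary
optimality conditions of order ``infinity'' in optimal control theory},
arXiv:2502.01274 (2025).

\bibitem{St} K.~Sturm, \emph{Minimax Lagrangian approach to the
differentiability of nonlinear PDE constrained shape functions without saddle
point assumption}, SIAM J. Control Optim. 53 (2015), 2017--2039.

\end{thebibliography}
\end{document}
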